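# THE LIMIT LAW OF THE SAEM ALGORITHM FOR THE MIXTURE PROBLEM: FRACTAL OR ABSOLUTELY CONTINUOUS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SAEM algorithm of Celeux and Diebolt averages an EM step and a stochastic EM step, with a vanishing weight $\gamma_n$ on the latter. We ask how its error is distributed. At a nondegenerate local maximizer of the likelihood, the error divided by $\gamma_n$ has a limit law, which is a self-affine measure. Our main theorem gives the dimension of this law for almost every sample whose size exceeds an explicit constant. It also shows that the law has a density if and only if the entropy of the simulated labels exceeds $-\sum\log\lambda_l$, where $\lambda_1,\dots,\lambda_D$ are the nonzero eigenvalues of the rate matrix of EM. Gaussian mixtures with any number of components, in any dimension, are covered. For well separated, equally spaced Gaussian components, the transition occurs when the Bayes rule misclassifies on average $(D/\pi)\log N$ of the $N$ observations.

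**Keywords:** mixture, stochastic algorithm, missing information, classification entropy, self-affine measure.

## 1. Introduction

Celeux and Diebolt [4] introduced SAEM in order to keep the random exploration of the stochastic EM algorithm (SEM) while obtaining a convergent sequence of estimates $\phi^n$. Their convergence proof ends with the bound $\|\phi^n-\phi^*\|=O(\gamma_n^{1/2})$. Biscarat [2] extended the study of almost sure convergence to a wider class of algorithms. As far as we know, the asymptotic distribution of the error has not been examined.

The known results for related algorithms suggest a Gaussian answer. Gaussian limits arise for SEM when the sample size grows (Nielsen [12]). They also arise for the different algorithm, likewise called SAEM, of Delyon, Lavielle and Moulines [6], which averages many past simulations.

The algorithm of [4] behaves otherwise. It forgets its simulations at a geometric rate, and each of them takes finitely many values. We will see that the exact order of its error is $\gamma_n$, and that the limit law is a multivariate relative of the Bernoulli convolutions. The question of this paper is whether that law has a density and, if it has none, what its dimension is.

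For other statistical recursions, partial answers to such questions are available. Camuto et al. [3] bound from above the dimension of invariant laws of stochastic gradient methods. Bárány, Pollicott and Simon [1] study singularity and absolute continuity for the Blackwell measure of a hidden Markov chain. For SAEM we obtain an exact formula and a necessary and sufficient condition, valid for almost every sample (Theorem 2).

We rely on the theory of overlapping self-affine measures. Hochman [10] computed the dimension on the line under an exponential separation condition, and Rapaport [14] and Feng [9] treated diagonal systems. Shmerkin [15] showed how to pass from full dimension to absolute continuity by means of Fourier decay, which Solomyak [17] proved for almost every diagonal matrix. Rapaport [14, Remark 1.10] suggested combining these results.

These theorems assume separation, or need freely varying parameters. The results on analytic families in [10] and [16] assume that no overlap persists throughout the family. In our problem the matrix, the translations and the probabilities are all functions of the same sample, through an implicitly defined local maximizer. The main work is to prove that no degeneracy is forced, on any branch of local maximizers. Genericity with respect to the sample has been used for other questions on mixtures by Polyanskiy and Sellke [13].

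Section 2 describes EM near a fixed point. Section 3 derives the limit law. Theorem 2 is stated and proved in Section 4. Section 5 locates the transition for Gaussian mixtures and shows that exceptional samples exist. Two facts on analytic functions are proved in the Appendix.

We now specify the model. The sample is $\mathbf x=(x_1,\dots,x_N)$, and the fitted density is $\sum_{j=1}^K p_jh(x,a_j)$, where $K\ge2$ and

$$h(x,a)=n(x)\exp\{\theta^Tb(x)-\psi(\theta)\},\qquad a=\nabla\psi(\theta)\in\mathbf R^s. \tag{1.1}$$

These are Lebesgue densities, positive on an open set $O\subset\mathbf R^d$, and the natural parameter space is open. We assume throughout that **$b$ is polynomial and $1,b_1,\dots,b_s$ are linearly independent**. Examples are Gaussian components with known, diagonal or unrestricted covariance matrices, and exponential components. The parameter $\phi=(p_1,\dots,p_{K-1},a_1,\dots,a_K)$ ranges over an open subset of $\mathbf R^q$. We put

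$$q=K-1+Ks,\qquad D=q-s=(K-1)(s+1).$$

We only consider samples for which $b(x_1),\dots,b(x_N)$ affinely span $\mathbf R^s$. When $N>s$, this excludes a null set.

## 2. The EM algorithm near a fixed point

The posterior probabilities are

$$t_j(x;\phi)=\frac{\exp e_j(x)}{\sum_k\exp e_k(x)},\qquad e_j(x)=\log p_j-\psi(\theta_j)+\theta_j^Tb(x). \tag{2.1}$$

They are analytic in $\phi$ and in $x\in\mathbf R^d$. Put

$$S(x;\phi)=(t_1,\dots,t_{K-1},t_1b,\dots,t_Kb),\qquad \sigma(\phi)=(p_1,\dots,p_{K-1},p_1a_1,\dots,p_Ka_K).$$

The EM operator $T$ is defined by

$$\sigma(T(\phi))=N^{-1}\sum_{i=1}^N S(x_i;\phi). \tag{2.2}$$

At a fixed point $\phi^*$ we write $\Lambda=DT(\phi^*)$. We call $\phi^*$ *stable* if the spectral radius of $\Lambda$ is less than 1.

Let $V$ be the span of $1,b_1,\dots,b_s$. Let $G$ be the $q$-dimensional space of $K$-tuples $g=(g_1,\dots,g_K)$, with $g_j=\alpha_j+\beta_j^Tb\in V$, taken modulo addition of a common constant. Let $(X,Z)$ be an observation and its label. The differential of $\phi\mapsto E_\phi\, g_Z(X)$ is

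$$\ell_g(\delta)=\sum_{j=1}^K\{(\alpha_j+\beta_j^Ta_j)\,\delta p_j+p_j\beta_j^T\delta a_j\}, \tag{2.3}$$

where $\sum_j\delta p_j=0$. The complete and the missing information are the bilinear forms

$$C(g,f)=\mathrm{Cov}_\phi(g_Z(X),f_Z(X)),\qquad J(g,f)=N^{-1}\sum_i\sum_{j<k}\{t_jt_k(g_j-g_k)(f_j-f_k)\}(x_i). \tag{2.4}$$

The form $C$ is positive definite. The form $J$ is positive semidefinite, and its kernel is the $s$-dimensional space $G_0=\{g_1=\dots=g_K\}$. Let $G_1$ be the $C$-orthogonal complement of $G_0$, which has dimension $D$.

The next proposition is the missing information principle of [7] in this notation.

**PROPOSITION 1.** *Let $\phi^*$ be a fixed point of $T$.*

*(i) We have $\ell_g\circ\Lambda=\lambda\ell_g$ if and only if $J(g,\cdot)=\lambda C(g,\cdot)$.*

*(ii) $\Lambda$ is diagonalizable and has the eigenvalue 0 with multiplicity $s$. Its other eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ are positive, and correspond through (i) to a basis $g^1,\dots,g^D$ of $G_1$.*

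*(iii) $\phi^*$ is stable if and only if the Hessian of the log-likelihood is negative definite there. In that case $a_1,\dots,a_K$ are distinct.*

**Proof of Proposition 1.** The tuple $e=(e_1,\dots,e_K)\in G$ is the natural parameter of the law of $(X,Z)$. Hence $\ell_g(\delta)=C(g,f)$, where $f=De(\phi)\delta$. By (2.2),

$$E_{T(\phi)}\,g_Z(X)=N^{-1}\sum_i\sum_jt_j(x_i;\phi)g_j(x_i). \tag{2.5}$$

By (2.1), the derivative of (2.5) in the direction $\delta$ is $J(g,f)$. At a fixed point this reads $\ell_g(\Lambda\delta)=J(g,f)$, which gives (i) and (ii).

In the coordinates $e$, the Hessian of the log-likelihood is $N(J-C)$. If $a_j=a_k$ with $j\ne k$, the likelihood is unchanged when weight is moved from $j$ to $k$, so the Hessian is not definite. This gives (iii). ∎

The eigenvalue 0, which is overlooked in Proposition 1 of [4], arises because every EM step enforces $\sum_jp_ja_j=N^{-1}\sum_ib(x_i)$.

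## 3. The SAEM algorithm and its limit law

For a labelling $z\in\{1,\dots,K\}^N$, let $n_j(z)$ be the size of class $j$. Given a threshold $c(N)>0$, let $\mathbf Z$ be the set, assumed nonempty, of labellings with $n_j(z)\ge Nc(N)$ for all $j$. For $z\in\mathbf Z$, let $M(z)$ be the parameter given by

$$p_j=\frac{n_j(z)}N,\qquad a_j=\frac1{n_j(z)}\sum_{i:z_i=j}b(x_i).$$

The stochastic step draws $z$ from $k_\phi(z)=\prod_it_{z_i}(x_i;\phi)$. If $z\notin\mathbf Z$, it is redrawn from a distribution $\rho$ on $\mathbf Z$ which does not depend on the sample. The resulting law is

$$P_\phi(z)=k_\phi(z)+\epsilon(\phi)\rho(z),\quad z\in\mathbf Z,\qquad\text{where }\epsilon(\phi)=1-k_\phi(\mathbf Z). \tag{3.1}$$

SAEM draws $z^n$ from $P_{\phi^n}$ and sets

$$\phi^{n+1}=(1-\gamma_n)T(\phi^n)+\gamma_nM(z^n). \tag{3.2}$$

We suppose that $0<\gamma_n\le1$, $\gamma_n\to0$ and $\gamma_n/\gamma_{n+1}\to1$. This includes all the schedules of [4]. If some $\gamma_n$ equals 1, the threshold must be such that each $M(z)$ lies in the parameter space.

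**THEOREM 1.** *Let $\phi^*$ be a stable fixed point such that $\Omega^*=\{\phi^n\to\phi^*\}$ has positive probability. Put $U(z)=M(z)-\phi^*$, and let $\omega_0,\omega_1,\dots$ be independent with law $P_{\phi^*}$. Conditionally on $\Omega^*$, the sequence $Y_n=(\phi^n-\phi^*)/\gamma_n$ converges in distribution to the law $\nu$ of*

$$Y=\sum_{k\ge0}\Lambda^kU(\omega_k). \tag{3.3}$$

*Almost surely on $\Omega^*$, the sequence $\{Y_n\}$ is bounded and its set of cluster points is the support of $\nu$.*

**Proof of Theorem 1.** Choose a norm, a number $\kappa<1$ and a closed ball $B$ centred at $\phi^*$ such that $\|\Lambda\|\le\kappa$ and $\|T(\phi)-\phi^*\|\le\kappa\|\phi-\phi^*\|$ on $B$. Let $c$ bound $\|M(z)-T(\phi)\|$ on $B$, and fix $\kappa'\in(\kappa,1)$. There is $n_0$ such that, for $n\ge n_0$, $\phi^n\in B$ implies

$$\phi^{n+1}\in B\quad\text{and}\quad\|Y_{n+1}\|\le\kappa'\|Y_n\|+2c.$$

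Hence, for $j\ge n_0$, $\sup_{n\ge j}\|Y_n\|$ is bounded by a constant on the event $\Omega_j=\{\phi^j\in B\}$. These events increase to $\Omega^*$.

On $\Omega_j$, a Taylor expansion in (3.2) gives $Y_{n+1}=\Lambda Y_n+U(z^n)+o(1)$ uniformly. Thus, for fixed $L$ and $n\to\infty$,

$$Y_n=\sum_{k<L}\Lambda^kU(z^{n-1-k})+O(\kappa^L)+o(1). \tag{3.4}$$

On $\Omega_j$, the conditional law of $(z^{n-L},\dots,z^{n-1})$ given the earlier draws tends uniformly to $P_{\phi^*}^{\otimes L}$. Letting $n$, then $L$, then $j$ tend to infinity proves the convergence in distribution.

By the conditional Borel-Cantelli lemma, every finite word over $\mathbf Z$ is drawn infinitely often, almost surely on $\Omega_j$. Together with (3.4), this identifies the cluster points. ∎

Since $M$ is not constant, $\nu$ is not a point mass, and $\gamma_n$ is the exact order of the error. The theorem is local and uses none of the hypotheses (H1)-(H5) of [4]. Its proof shows that $\Omega^*$ has probability one if $\phi^0$ is close to $\phi^*$ and $\sup\gamma_n$ is small.

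We now remove the zero eigenvalues. Put

$$A=\mathrm{diag}(\lambda_1,\dots,\lambda_D),\qquad u(z)=\big(\ell_{g^l}(U(z))\big)_{1\le l\le D},$$

and let $\mu$ be the law on $\mathbf R^D$ of

$$\sum_{k\ge0}A^ku(\omega_k). \tag{3.5}$$

We have $Y=U(\omega_0)+\Lambda Y'$, where $Y'$ has law $\nu$ and is independent of $\omega_0$. The kernel of $\Lambda$ is the common kernel of the $\ell_{g^l}$. Hence $\nu$ is a finite mixture of translates of an injective linear image of $\mu$. In particular, it is carried by finitely many parallel $D$-dimensional planes.

The words *density* and *singular*, applied to $\nu$, will refer to Lebesgue measure on these planes. We write $\dim\nu=\alpha$ if $\log\nu(B(y,\varepsilon))/\log\varepsilon\to\alpha$ as $\varepsilon\to0$, for $\nu$-almost every $y$. Each of these three properties passes from $\mu$ to $\nu$. For the dimension, this follows from the differentiation theorem for measures.

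## 4. The dimension and the density of the limit law

At a stable fixed point, put

$$H=-\sum_{z\in\mathbf Z}P_{\phi^*}(z)\log P_{\phi^*}(z),\qquad\chi_l=-\log\lambda_l,\qquad\chi=\chi_1+\dots+\chi_D.$$

Let $W$ be the span of the products of two elements of $V$, and put

$$m=q+\tfrac12K(K-1)\dim W.$$

**THEOREM 2.** *Let $N\ge2m+1$. For Lebesgue-almost every sample, the following statements hold at every stable fixed point.*

*(i) The eigenvalues $\lambda_1,\dots,\lambda_D$ are distinct, and*

$$\dim\nu=\sum_{l=1}^D\min\Big\{1,\ \frac{(H-\chi_1-\dots-\chi_{l-1})_+}{\chi_l}\Big\}. \tag{4.1}$$

*(ii) If $H>\chi$, then $\nu$ has a density. If $H\le\chi$, then $\nu$ is singular.*

**Remarks**

(i) The theorem holds with probability one for a sample drawn from any density. The model need not be correct.

(ii) For two univariate Gaussian components, $2m+1$ is 13 if the variance is known and 21 if the variances are estimated. For the four-component model simulated in [4], it is 83. We do not claim that this bound is optimal. Proposition 2 shows that some bound is needed, and that "almost every" cannot be replaced by "every".

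(iii) Both sides of the criterion are familiar quantities. The number $e^{-\chi}$ is the determinant, on $G_1$, of the fraction of missing information. The number $H$ is, up to the effect of redrawing, the classification entropy $H_0=-\sum_{i,j}t_j(x_i)\log t_j(x_i)$ used in [5] to choose $K$. Indeed, Fano's inequality gives

$$|H-H_0|\le\log2+\epsilon(\phi^*)N\log K. \tag{4.2}$$

We will use two known theorems. Both concern a law of the form (3.5), with an arbitrary finite alphabet, positive probabilities of entropy $H$, and $1>\lambda_1>\dots>\lambda_D>0$. Call the system *separated* if there is $\varepsilon>0$ such that

$$\Big|\sum_{k<n}\lambda_l^k\{u_l(\omega_k)-u_l(\omega'_k)\}\Big|\ge\varepsilon^n \tag{4.3}$$

for every $l$, all large $n$, and all distinct words $\omega,\omega'$ of length $n$.

**Theorem A** (Rapaport [14, Theorem 1.7], homogeneous case). *If the system is separated, the dimension of the law (3.5) exists and equals the right-hand side of (4.1).*

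**Theorem B** (Solomyak [17, Theorem 1.2]). *There is a null set $\mathcal N\subset(0,1)^D$ with the following property. If $(\lambda_1,\dots,\lambda_D)\notin\mathcal N$, then any law (3.5) which is not carried by an affine hyperplane has Fourier transform $O(|\xi|^{-\alpha})$ for some $\alpha>0$.*

**Proof of Theorem 2.** By the implicit function theorem, a stable fixed point extends to an analytic branch $\mathbf x\mapsto\phi(\mathbf x)$ of stable fixed points, defined on a ball of samples. Countably many branches cover all pairs formed by a sample and a stable fixed point. It is therefore enough to treat almost every $\mathbf x$ on one branch.

We will repeatedly use the following fact: a smooth map which is a submersion almost everywhere pulls null sets back to null sets.

The proof has four steps. Step 1 shows that any $m$ observations suffice to control the fixed point and the missing information. Step 2 shows that the eigenvalues avoid any given null set. Step 3 proves separation, by moving the sample while the fixed point and the missing information stay constant. Step 4 concludes.

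**Step 1.** Let $R(x;\phi)$ list the functions $t_jt_kw$, where $j<k$ and $w$ runs through a basis of $W$. Put $F=(S,R)$, which takes values in $\mathbf R^m$. Call $\phi$ *nonresonant* if the sums $\theta_j+\theta_k$, $j\le k$, are distinct. We claim that almost every $\mathbf x$ has the following properties, with $\phi=\phi(\mathbf x)$.

(a) $\phi$ is nonresonant.

(b) For every set $I$ of $m$ indices, the derivative of $\sum_{i\in I}F(x_i;\phi)$ with respect to $\mathbf x_I=(x_i)_{i\in I}$, with $\phi$ held fixed, is onto $\mathbf R^m$.

(c) $P_\phi$ is not uniform on $\mathbf Z$.

**Proof of Step 1.** We begin with a lemma.

**Lemma 1.** *If the $\theta_j$ are distinct, $\eta^TS(\cdot\,;\phi)$ is constant only for $\eta=0$. If $\phi$ is nonresonant, the same holds for $F$.*

**Proof of Lemma 1.** Functions $\exp(\theta^Tb)$ with distinct $\theta$ are linearly independent over the polynomials. To see this, restrict a relation to a line on which the nonzero coefficients stay nonzero and the differences of the exponents stay nonconstant. One term then dominates at infinity.

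A relation $\eta^TF=c$ reads

$$\sum_jt_j(v_j-c)+\sum_{j<k}t_jt_kw_{jk}=0,$$

where $v_j\in V$, $w_{jk}\in W$, and $v_K$ is a combination of $b_1,\dots,b_s$ only. For $S$, the second sum is absent, and independence gives $v_j=c$ for all $j$. For $F$, multiply the first sum by $\sum_kt_k=1$. By nonresonance, the coefficient $v_j-c$ of $t_j^2$ vanishes, and then so does each $w_{jk}$. In both cases $v_K=c$ forces $c=0$, so $\eta=0$. ∎

Apply Proposition A.1 of the Appendix to $\nabla_x(\eta^TS)$. The parameter is $(\phi,\eta)$, with distinct $\theta_j$ and $|\eta|=1$, and has dimension $2q-1$. We find that for almost every sample, for all such $\phi$ and for every set $I$ of $2q$ indices, the derivative of $\sum_{i\in I}S(x_i;\phi)$ in $\mathbf x_I$ is onto.

The branch solves $N^{-1}\sum_iS(x_i;\phi)-\sigma(\phi)=0$. The derivative of the left-hand side in $\phi$ is the invertible matrix $D\sigma\,(\Lambda-\mathrm{Id})$. So, almost everywhere, $\phi(\mathbf x)$ is a submersion as a function of any $2q$ observations. Consequently,

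$$\mathbf x\mapsto(\phi(\mathbf x),\mathbf x_I)\ \text{ is a submersion almost everywhere, whenever }|I|\le N-2q. \tag{4.4}$$

Counting leading monomials gives $\dim W\ge2s+1$, whence $m\ge2q$. Thus (4.4) applies when $|I|\le m$.

Property (a) follows, since resonant parameters form a null set.

For nonresonant $\phi$, Lemma 1 shows that the partial derivatives of $F(x;\phi)$ in $x$ span $\mathbf R^m$ as $x$ varies. So the derivative in (b) is onto for some $m$-tuple, and by analyticity for almost every $m$-tuple. Fubini's theorem and (4.4) give (b).

For (c), take for $i=2,3$ two labellings in $\mathbf Z$ which differ by exchanging the labels 1 and 2 between observations 1 and $i$. The logarithms of the ratios of their $k_\phi$-probabilities are

$$(\theta_1-\theta_2)^T\{b(x_1)-b(x_i)\},\qquad i=2,3.$$

If $P_\phi$ is uniform, then $k_\phi(z)=|\mathbf Z|^{-1}-\epsilon\rho(z)$ on $\mathbf Z$. This pair of numbers then lies on a fixed curve, parametrized by $\epsilon$, which is null in the plane. For each $\phi$ with $\theta_1\ne\theta_2$, the pair is almost everywhere a submersion as a function of $(x_1,x_2,x_3)$. So (4.4) gives (c). This completes Step 1.

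Now put

$$r(\mathbf x)=N^{-1}\sum_iR(x_i;\phi(\mathbf x)),\qquad\Psi(\mathbf x)=(\phi(\mathbf x),r(\mathbf x)).$$

The map $\Psi$ solves $N^{-1}\sum_iF(x_i;\phi)-(\sigma(\phi),r)=0$. The derivative of the left-hand side in $(\phi,r)$ is block triangular and invertible. Hence $\Psi$ is a submersion wherever (b) holds.

**Step 2.** We claim that, for any given null subset of $\mathbf R^D$, the vector $(\lambda_1,\dots,\lambda_D)$ lies outside it for almost every $\mathbf x$.

**Proof of Step 2.** View $r\in\mathbf R^{m-q}$ as a family $(r_{jk})_{j<k}$ of linear forms on $W$, and put

$$J_r(g,f)=\sum_{j<k}r_{jk}\big((g_j-g_k)(f_j-f_k)\big).$$

Then $J=J_{r(\mathbf x)}$, and $G_0$ lies in the kernel of every $J_r$.

**Lemma 2.** *Fix $\phi$.*

*(i) The polynomial map which sends $r$ to the $D$ elementary symmetric functions of the eigenvalues of $J_r$, relative to $C$ on $G_1$, is a submersion almost everywhere.*

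*(ii) For each nonzero $g\in G_1$, the linear map $r\mapsto J_r(g,\cdot)$ is onto the dual of $G_1$.*

**Proof of Lemma 2.** Consider the linear forms $\zeta(g)=g_j(y)-g_k(y)$, where $j<k$ and $y\in\mathbf R^d$. If $r_{jk}$ is evaluation at $y$ and the other entries of $r$ are zero, then $J_r=\zeta\otimes\zeta$. The common kernel of these forms is $G_0$, so they contain a basis $\zeta_1,\dots,\zeta_D$ of the dual of $G_1$.

For $J_r=\sum_l\tau_l\,\zeta_l\otimes\zeta_l$, the $k$th elementary symmetric function of the eigenvalues is

$$\sum_{|I|=k}\det\mathrm{Gram}(\zeta_l:l\in I)\prod_{l\in I}\tau_l.$$

All these Gram determinants are positive. The lexicographic leading monomials $\tau_1,\ \tau_1\tau_2,\ \dots,\ \tau_1\cdots\tau_D$ are algebraically independent, hence so are the $D$ polynomials. Their Jacobian is therefore not identically zero. This proves (i).

For (ii), let $f\in G_1$ satisfy $J_r(g,f)=0$ for all $r$. Then each polynomial $(g_j-g_k)(f_j-f_k)$ vanishes, so $f_j=f_k$ whenever $g_j\ne g_k$. Since the $g_j$ are not all equal, these pairs form a connected graph on $\{1,\dots,K\}$. Thus $f\in G_0\cap G_1=\{0\}$. ∎

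The elementary symmetric functions send null subsets of $\mathbf R^D$ to null sets. By Lemma 2(i) and Fubini's theorem, the pairs $(\phi,r)$ whose eigenvalues lie in a given null set form a null set. Pulling it back by $\Psi$ completes Step 2.

In particular, for almost every $\mathbf x$,

$$\lambda_1>\dots>\lambda_D\quad\text{and}\quad(\lambda_1^L,\dots,\lambda_D^L)\notin\mathcal N\ \text{ for every integer }L\ge1. \tag{4.5}$$

**Step 3.** We claim that the system is separated for almost every $\mathbf x$.

**Proof of Step 3.** Fix a sample $\mathbf x^0$ satisfying (b) and (4.5), and fix $l$. Near $\Psi(\mathbf x^0)$, the $l$th eigenvalue $\lambda$ and a corresponding eigenvector $g\in G_1$ are analytic functions of $(\phi,r)$. Through $\Psi$, they are analytic functions of $\mathbf x$. For infinite sequences $\omega,\omega'$ over $\mathbf Z$ with $\omega_0\ne\omega'_0$, put

$$\Gamma_{\omega,\omega'}(\mathbf x)=\sum_{k\ge0}\lambda^k\,\ell_g\big(M(\omega_k)-M(\omega'_k)\big).$$

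Here $\lambda$, $\ell_g$ and $M$ all depend on $\mathbf x$.

**Lemma 3.** *No function $\Gamma_{\omega,\omega'}$ vanishes identically near $\mathbf x^0$.*

**Proof of Lemma 3.** By (2.3),

$$\Gamma_{\omega,\omega'}(\mathbf x)=c_0+\sum_{i=1}^Nc_i^Tb(x_i),$$

where all the coefficients depend only on $(\phi,\lambda,g)$. For $i\ge1$ they are

$$c_i=\sum_{k\ge0}\lambda^k\{\kappa_i(\omega_k)-\kappa_i(\omega'_k)\},\qquad\kappa_i(z)=\frac{p_j\beta_j}{n_j(z)}\ \text{ with }j=z_i. \tag{4.6}$$

The sum $\sum_i\kappa_i(z)=\sum_jp_j\beta_j$ does not depend on $z$. Hence

$$c_1+\dots+c_N=0. \tag{4.7}$$

Suppose that $\Gamma_{\omega,\omega'}=0$ on a ball around $\mathbf x^0$, which we take so small that (b) holds throughout it.

*We first show that $c_1,\dots,c_N$ vanish.* Fix $\mathbf x$ in the ball and put $\phi=\phi(\mathbf x)$. Let $\mathcal M$ be the manifold of samples $\mathbf x'$ near $\mathbf x$ such that

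$$\sum_iF(x'_i;\phi)=\sum_iF(x_i;\phi).$$

By local uniqueness of the fixed point, $\Psi$ is constant on $\mathcal M$, and hence so are the $c_i$. The function $\sum_ic_i^Tb(x'_i)$ is then constant on $\mathcal M$. So each $\mathbf x'\in\mathcal M$ has a Lagrange multiplier $\eta(\mathbf x')\in\mathbf R^m$ such that

$$\nabla\{c_i^Tb-\eta(\mathbf x')^TF(\cdot\,;\phi)\}(x'_i)=0,\qquad i=1,\dots,N. \tag{4.8}$$

By (b), the equations (4.8) for any $m$ indices determine $\eta(\mathbf x')$.

Fix $i$. Since $N\ge2m+1$, there are disjoint sets $I$ and $I'$ of $m$ indices which do not contain $i$. By (b) and the implicit function theorem, we can move $x_i$ freely in a neighbourhood and remain in $\mathcal M$ by adjusting $\mathbf x_I$ only. The observations in $I'$ do not move, so the multiplier remains $\eta(\mathbf x)$.

Thus $c_i^Tb-\eta(\mathbf x)^TF$ has zero gradient on an open set. By analyticity it is constant on $\mathbf R^d$. This holds for every $i$ with the same $\eta(\mathbf x)$, so $(c_i-c_{i'})^Tb$ is constant for all $i,i'$. The $c_i$ are therefore equal, and by (4.7) they are zero.

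*We now vary the eigenvalue and the eigenvector.* Since $\Psi$ is a submersion, the $c_i$ vanish for all $(\phi,r)$ near $\Psi(\mathbf x^0)$. Fix $\phi=\phi(\mathbf x^0)$. By Lemma 2(ii), every $(\lambda,g)\in\mathbf R\times G_1$ near its value at $\mathbf x^0$ satisfies $J_r(g,\cdot)=\lambda C(g,\cdot)$ for some $r$ near $r(\mathbf x^0)$. As the eigenvalue is simple, this is the eigenpair that we are following, up to the scaling of $g$.

So (4.6) vanishes on an open subset of $\mathbf R\times G_1$. It is a power series in $\lambda$ and is linear in $g$. Its constant term therefore vanishes for all $g\in G_1$.

Choose an observation $i$ to which $\omega_0$ and $\omega'_0$ give different labels $j$ and $j'$. The constant term is the linear map

$$g\mapsto\frac{p_j\beta_j}{n_j(\omega_0)}-\frac{p_{j'}\beta_{j'}}{n_{j'}(\omega'_0)}$$

from $G$ onto $\mathbf R^s$. Its kernel has dimension $D$ and contains $G_1$, so it equals $G_1$. Thus $G_1$ contains every $g$ whose $\beta_k$ are all zero, and in particular the indicator of each class $k$. Orthogonality to $G_0$ then gives

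$$0=\mathrm{Cov}_\phi\big(1_{\{Z=k\}},b(X)\big)=p_k\Big(a_k-\sum_jp_ja_j\Big),\qquad k=1,\dots,K.$$

All the components would coincide, which contradicts Proposition 1(iii). ∎

We pass from Lemma 3 to separation by the compactness argument of Hochman [10]. The functions $\Gamma_{\omega,\omega'}$ extend holomorphically to a common complex ball around $\mathbf x^0$, on which $\sup|\lambda|<1$. They depend continuously on $(\omega,\omega')$ for the product topology, so they form a compact family. By Lemma 3 and Proposition A.2, there are a real ball $B$ around $\mathbf x^0$ and constants $c,\alpha>0$ such that

$$\mathrm{Leb}\{\mathbf x\in B:|\Gamma_{\omega,\omega'}(\mathbf x)|\le\varepsilon\}\le c\,\varepsilon^\alpha$$

for all these functions and all $\varepsilon>0$.

Take two distinct words of length $n$ which first differ at position $k$. Delete their common beginning and complete them by a common tail. The sum in (4.3) is then $\lambda^k\Gamma_{\omega,\omega'}$. There are at most $|\mathbf Z|^{2n}$ pairs of words. Choose $\varepsilon$ with $|\mathbf Z|^2\varepsilon^\alpha<1$. By the Borel-Cantelli lemma, for almost every $\mathbf x\in B$ and all large $n$, all these sums have modulus at least $(\lambda\varepsilon)^n$.

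This applies to each $l$, and countably many balls cover the admissible points $\mathbf x^0$. Step 3 is complete.

**Step 4.** Fix a sample for which (c), (4.3) and (4.5) hold. Theorem A gives (4.1).

Suppose that $H>\chi$. We use the splitting of Shmerkin [15]. Choose $L$ with $(L-1)H>L\chi$. Write $\mu=\mu'*\mu''$, where $\mu'$ collects the terms of (3.5) with $k$ divisible by $L$ and $\mu''$ collects the others. Both laws have the form (3.5) with matrix $A^L$.

The system of $\mu''$ has alphabet $\mathbf Z^{L-1}$ and entropy $(L-1)H$. It is separated, as one sees by inserting a fixed letter at the omitted positions. Theorem A gives $\dim\mu''=D$.

Next, $\mu'$ is not carried by a hyperplane. Indeed, a normal vector $\xi$ would satisfy

$$\sum_l\xi_l\lambda_l^{Lk}\{u_l(z)-u_l(z')\}=0\qquad\text{for all }k\ge0.$$

The $\lambda_l$ are distinct, and separation gives $u_l(z)\ne u_l(z')$ for $z\ne z'$. Hence $\xi=0$. By (4.5) and Theorem B, $|\hat\mu'(\xi)|^2\le c|\xi|^{-\alpha}$ for some $c$ and some $\alpha\in(0,1)$.

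Let $\mu''_j$ be the restriction of $\mu''$ to the set of $y$ such that $\mu''(B(y,\varepsilon))\le j\varepsilon^{D-\alpha/2}$ for all $\varepsilon>0$. These measures increase to $\mu''$. Each has finite $(D-\alpha)$-energy, that is,

$$\int|\xi|^{-\alpha}|\hat\mu''_j(\xi)|^2\,d\xi<\infty.$$

So $\mu'*\mu''_j$ has a square integrable density. Letting $j\to\infty$ shows that $\mu$ is absolutely continuous.

Finally, suppose that $H\le\chi$. We use a covering argument which includes the case of equality (compare [11] for self-similar measures). Call a word of length $n$ *heavy* if its probability is at least $\exp(-n\chi+\sqrt n)$. There are at most $\exp(n\chi-\sqrt n)$ heavy words. The sums (3.5) which begin with a given word lie in a box of volume $O(e^{-n\chi})$. The union $E_n$ of the boxes of heavy words thus has volume $O(e^{-\sqrt n})$, and $\limsup E_n$ is a null set.

On the other hand, the random walk $\sum_{k<n}\{\log P_{\phi^*}(\omega_k)+\chi\}$ has drift $\chi-H\ge0$, and it has positive variance by (c). By the law of the iterated logarithm, it exceeds $\sqrt n$ infinitely often, almost surely. Hence $\mu(\limsup E_n)=1$, and $\mu$ is singular. The proof of Theorem 2 is complete. ∎

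## 5. The transition for Gaussian mixtures

For a fixed mixture and growing $N$, the entropy is of order $N$ while $\chi$ stays bounded. The transition must therefore be sought among mixtures whose overlap is small.

Fix positive weights $p^\circ_j$, and points $y_1,\dots,y_K\in\mathbf R^d$ whose smallest mutual distance is 1. Call $j$ and $k$ *neighbours* if $|y_j-y_k|=1$, and assume that the graph of neighbours is connected. This holds for $K=2$, for equally spaced points on a line, and for a regular simplex.

Draw the sample from $\sum_jp_j^\circ\,\mathrm N(\Delta_Ny_j,\mathrm{Id})$, and let $\phi^\circ$ be the true parameter. Fit $K$ Gaussian components, whose covariance matrices are either known ($s=d$) or estimated ($s=d(d+3)/2$). Let $\mathcal E_N$ be the expected number of observations misclassified by the Bayes rule.

**THEOREM 3.** *Suppose that $c(N)\to0$ and $\mathcal E_N/\log N\to\kappa\in(0,\infty)$. With probability tending to one, $T$ has a unique fixed point within distance $N^{-1/3}$ of $\phi^\circ$, and this point is stable. The corresponding law $\nu$ satisfies*

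$$\dim\nu\to\min(\pi\kappa,D)\quad\text{in probability.}$$

*With probability tending to one, $\nu$ has a density if $\kappa>D/\pi$ and is singular if $\kappa<D/\pi$.*

**Proof of Theorem 3.** We will construct the fixed point and show that $H/\log N\to\pi\kappa$ and $\chi_l/\log N\to1$ in probability. Theorem 2 then gives the result. Write $\Delta=\Delta_N$, which tends to infinity because $\mathcal E_N/N\to0$.

**Step 1.** We claim that the mean entropy of one label is asymptotically $\pi$ times the Bayes error.

Let $w_j(x)$ be $p_j^\circ$ times the $j$th true density, and let $f=\sum_jw_j$. The two quantities are the integrals of

$$\mathsf h=\sum_jw_j\log(f/w_j)\qquad\text{and}\qquad\mathsf e=f-\max_jw_j.$$

Let $\mathsf h_{jk}$ and $\mathsf e_{jk}$ be the same expressions formed from $w_j$ and $w_k$ alone. Then

$$\max_{j<k}\mathsf h_{jk}\le\mathsf h\le\sum_{j<k}\mathsf h_{jk},\qquad\max_{j<k}\mathsf e_{jk}\le\mathsf e\le\sum_{j<k}\mathsf e_{jk}. \tag{5.1}$$

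With $v=\log(w_j/w_k)$, we have $\mathsf h_{jk}=\sqrt{w_jw_k}\,\psi_1(v)$ and $\mathsf e_{jk}=\sqrt{w_jw_k}\,\psi_2(v)$, where

$$\psi_1(v)=e^{v/2}\log(1+e^{-v})+e^{-v/2}\log(1+e^v),\qquad\psi_2(v)=e^{-|v|/2}.$$

Here $\int\psi_2=4$ and $\int\psi_1=2\int_0^\infty u^{-3/2}\log(1+u)\,du=4\pi$.

Put $\Delta_{jk}=\Delta|y_j-y_k|$. The function $\sqrt{w_jw_k}$ equals $(p_j^\circ p_k^\circ)^{1/2}e^{-\Delta_{jk}^2/8}$ times the standard normal density centred at the midpoint of the two means. Under this density, $v$ is normal with a fixed mean and variance $\Delta_{jk}^2$. By dominated convergence,

$$\int\sqrt{w_jw_k}\,\psi_i(v)\,dx\sim\frac{(p_j^\circ p_k^\circ)^{1/2}e^{-\Delta_{jk}^2/8}}{\sqrt{2\pi}\,\Delta_{jk}}\int\psi_i,\qquad i=1,2. \tag{5.2}$$

The same equivalent holds for the integral over the ball of radius $\Delta/10$ around the midpoint.

Only neighbours contribute to the leading order. The midpoint of two neighbours is at distance at least $\sqrt3\Delta/2$ from every other mean, so the balls of distinct pairs of neighbours are disjoint. Hence (5.1) and (5.2) give $\int\mathsf h\sim\pi\int\mathsf e$. They also show that $\mathcal E_N$ is of order $Ne^{-\Delta^2/8}/\Delta$, whence $\Delta^2\sim8\log N$.

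The entropy of one label is at most $\log K$. Chebyshev's inequality thus gives $H_0(\phi^\circ)/\log N\to\pi\kappa$ in probability.

**Step 2.** We construct the fixed point and bound $\lambda_1$. We write $\lesssim$ for an inequality which holds up to a fixed power of $\log N$, with probability tending to one. For instance, $\max_i|x_i|\lesssim1$.

Let $B$ be the closed ball of radius $N^{-1/3}$ around $\phi^\circ$. Consider the matrices of $De(\phi)$, of $D\sigma(\phi)$, of $C$, and of their inverses. Their entries are polynomials in the weights, the means, the covariance matrices, and the inverses of the weights and of the covariance matrices. So they are $\lesssim1$ on $B$.

In particular, the $e_j(x_i)$ vary by $o(1)$ over $B$, uniformly in $i$. The function $\mathsf h$ is homogeneous of degree one and increasing in each $w_j$. Hence $H_0(\phi)/H_0(\phi^\circ)\to1$ uniformly on $B$. Since

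$$\sum_{j<k}t_jt_k\le-\sum_jt_j\log t_j,$$

(2.4) gives $\|J\|\lesssim N^{-1}$ on $B$. Differentiating (2.5), we see that $\sigma\circ T$ has Lipschitz constant $\lesssim N^{-1}$ on $B$.

Moreover $E\,S(x_1;\phi^\circ)=\sigma(\phi^\circ)$, so Chebyshev's inequality gives $|\sigma(T(\phi^\circ))-\sigma(\phi^\circ)|\lesssim N^{-1/2}$. Thus $T$ maps $B$ into itself, with Lipschitz constant $\lesssim N^{-1}$. It has a unique fixed point $\phi^*$ in $B$, and $\lambda_1\lesssim N^{-1}$.

Finally, $\sum_it_j(x_i;\phi^*)=Np_j^*$ and $c(N)\to0$. By Hoeffding's inequality, $\epsilon(\phi^*)$ is exponentially small in $N$. Then (4.2) gives $H/\log N\to\pi\kappa$.

**Step 3.** We claim that $\lambda_D\gtrsim N^{-1}$.

For neighbours $j$ and $k$, consider the cylinder of points with $|v|\le1$ which lie within distance 1 of the line through the two means. On it, $t_jt_k(x;\phi^*)$ is bounded below, and $f$ is of order $e^{-\Delta^2/8}$. Its probability is therefore of order $(\log N)/N$. With probability tending to one, it contains $s+1$ observations.

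Take the first $s+1$ of them, and use as affine coordinates $v$ and the component orthogonal to the line. These points are independent, with uniformly bounded densities on a fixed cylinder. The space $V$ consists of all polynomials of degree at most one, or at most two. So the change of coordinates acts on $V$, by a matrix which is $\lesssim1$ together with its inverse.

In the new coordinates, the determinant of the evaluation of $V$ at $s+1$ points is a fixed nonzero polynomial. At our points, its modulus exceeds $1/\log N$ with probability tending to one. Therefore

$$J(g,g)\gtrsim N^{-1}\sum_{j,k\ \mathrm{neighbours}}\|g_j-g_k\|^2.$$

By connectedness, $J\gtrsim N^{-1}C$ on the $D$-dimensional subspace $\{g_K=0\}$. The min-max principle proves the claim. Hence $\chi_l/\log N\to1$ for every $l$, and Theorem 3 is proved. ∎

We close this section by showing that both restrictions in Theorem 2 are needed.

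**PROPOSITION 2.** *Fit two univariate Gaussian components of known variance 1. There is a stable fixed point at which $H>\chi$ and $\nu$ has no density, in each of the following cases:*

*(i) for a nonempty open set of samples of size $N=2$;*

*(ii) for some sample of each large even size $N$, provided that $c(N)\to0$.*

**Proof of Proposition 2.** Given $v>0$, put $y=(v/\tanh v)^{1/2}$ and $a=(v\tanh v)^{1/2}$. Place half of the observations at $-y$ and half at $y$. Since $a=y\tanh(ay)$, the point $\phi^*=(1/2,-a,a)$ is fixed. The elements

$$g=(-x,x),\qquad g'=(-1,1)-\frac a{1+a^2}(x,x)$$

span $G_1$ and are orthogonal for both $C$ and $J$. By (2.4), their eigenvalues are

$$\lambda=\frac{2v}{\sinh2v},\qquad\lambda'=\frac{1+v\tanh v}{\cosh^2v}.$$

Both are less than 1, so $\phi^*$ is stable, and $\chi$ does not depend on $N$.

(i) For $N=2$, the line $\{(1/2,-u,u)\}$ is invariant under $T$ and contains both values of $M$. So $\nu$ is carried by a line, whereas $D=2$. As $v\to0$, we have $\chi\to0$, while the $k_{\phi^*}$-probability of each element of $\mathbf Z$ tends to $1/4$. Hence $H>\chi$ for small $v$. The translates of these samples form an open set.

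(ii) We follow Erdős [8]. Choose $v$ so that $\lambda=1/\tau$, where $\tau$ is the golden ratio. By Hoeffding's inequality and (4.2), $H$ grows linearly with $N$. So $H>\chi$ for large $N$.

We have $\ell_g(\delta)=(\delta a_2-\delta a_1)/2$. The differences of the numbers $\ell_g(U(z))$ are thus rational multiples of $y$. Hence $\ell_g(Y)$ is an affine image of $X=\sum_k\tau^{-k}d_k$, where the $d_k$ are independent, identically distributed, bounded random integers.

The trigonometric polynomial $Q(u)=E\,e^{2\pi iud_0}$ has finitely many zeros modulo 1. As $\tau$ is irrational, there is an integer $j\ge1$ such that $Q(jn\tau)\ne0$ for all integers $n$. Each power $\tau^k$, with $k$ of either sign, is an integer combination of 1 and $\tau$, and lies within $\tau^{-|k|}$ of an integer. Therefore

$$E\,e^{2\pi ij\tau^nX}\longrightarrow\prod_{k=-\infty}^{\infty}Q(j\tau^k)\ne0\qquad(n\to\infty).$$

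By the Riemann-Lebesgue lemma, $\ell_g(Y)$ has no density. Since $\ell_g$ is not constant on the planes which carry $\nu$, neither has $\nu$. ∎

## 6. Conclusion

At a stable fixed point, the error of SAEM is of exact order $\gamma_n$. Its limit law has compact support and does not depend on the cooling schedule. For almost every sample of size at least $2m+1$, the dimension of this law and the existence of a density are determined by the entropy of the labels and the eigenvalues of the missing information. For the Gaussian mixtures of Section 5, the law is fractal when the Bayes rule makes fewer than about $(D/\pi)\log N$ errors, and has a density when it makes more.

Theorem 2 does not decide whether a given sample is exceptional. In particular, the cases of rounded observations and of discrete components remain open. Proposition 2 shows that arithmetic must play a part in them.

## APPENDIX

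The first result is a dimension count of the kind used by Sontag [18]. The second is a standard sublevel estimate.

**Proposition A.1.** *Let $\Xi$ be a second countable analytic manifold of dimension $k$. Let $f$ be an analytic vector-valued function on $\mathbf R^d\times\Xi$ such that no $f(\cdot,\xi)$ vanishes identically. If $n>k$, the set of $(x_1,\dots,x_n)$ for which some $\xi$ satisfies $f(x_1,\xi)=\dots=f(x_n,\xi)=0$ is null.*

**Proof of Proposition A.1.** At a zero $(x_i,\xi)$, take a nonvanishing $x$-derivative of minimal order among the components of $f$. It has the form $\partial_{j_i}f_i$, where $f_i$ is an $x$-derivative, possibly of order zero, which vanishes at $(x_i,\xi)$.

There are countably many choices of $(f_i,j_i)_{i\le n}$. For each choice, the conditions

$$f_i(x_i,\xi)=0,\qquad\partial_{j_i}f_i(x_i,\xi)\ne0,\qquad i=1,\dots,n,$$

define a manifold of dimension $nd+k-n<nd$. Its projection on $\mathbf R^{nd}$ is null. ∎

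**Proposition A.2.** *Let $\mathcal F$ be a family of bounded holomorphic functions on a complex ball centred at $x^0\in\mathbf R^n$, which are real at real points. Suppose that $\mathcal F$ is compact for uniform convergence and does not contain 0. Then there are a real ball $B$ around $x^0$ and $c,\alpha>0$ such that $\mathrm{Leb}\{x\in B:|f(x)|\le\varepsilon\}\le c\,\varepsilon^\alpha$ for all $f\in\mathcal F$ and $\varepsilon>0$.*

**Proof of Proposition A.2.** For each $f$ there are a unit vector $v$ and $k\ge0$ with $\partial_v^kf(x^0)\ne0$. By Cauchy's estimates and compactness, there are finitely many pairs $(v,k)$, a ball $B$ and $c_0>0$ such that each $f\in\mathcal F$ satisfies $|\partial_v^kf|\ge c_0$ on $B$ for one of these pairs.

We may assume that $\varepsilon<\min(1,c_0)$. If $k=0$, the sublevel set is empty. If $k\ge1$, suppose that it meets a line parallel to $v$ in a set of length $L>0$. This set contains $k+1$ points at mutual distances at least $L/(k+1)$. The mean value theorem for the divided difference at these points gives

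$$\frac{c_0}{k!}\le(k+1)\,\varepsilon\,\Big(\frac{k+1}L\Big)^k.$$

Hence $L=O(\varepsilon^{1/k})$, uniformly in $f$ and in the line. Fubini's theorem completes the proof. ∎
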